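# Separating Quantum from Non-Signalling Correlations in Networks by the Location of Negativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bell's theorem rules out local hidden variable models for quantum theory, but such models return once probabilities may be negative. Becsi and Hoban recently extended these quasiprobabilistic models to Bayesian networks, and showed that the negativity can be confined either to the latent nodes or to the observed ones. We ask *which* nodes have to carry it. For every correlation scenario with bipartite sources, we determine exactly which placements of negativity reproduce all quantum correlations, all correlations of generalised probabilistic theories, all non-signalling correlations, or a dense set of these. The four answers are different conditions on the graph. On a ring, one party in two must be quasiprobabilistic to cover the non-signalling set, one in three to cover the quantum set, and one in four to approximate either. In the Bell scenario, negativity in the two measurement settings alone explains every quantum correlation but not every non-signalling one, while negativity in a single setting misses some quantum correlations.

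**Keywords:** Quantum Causality · Quasiprobability Distributions · Network Nonlocality · Bell Scenario

## 1 Introduction

Bell's theorem [1] can be read as a statement about a causal network: independent classical sources and local classical responses cannot produce everything that quantum systems produce on the same graph. In any network one may therefore compare the classical correlations with the quantum ones, with those of generalised probabilistic theories (GPTs) [2], and with the non-signalling ones, which obey only the independences that the graph imposes.

Negative probabilities erase these distinctions. In the Bell scenario, a hidden variable model with real weights reproduces every non-signalling box [3, 4]. Becsi and Hoban [5] defined the corresponding *quasi set* for an arbitrary Bayesian network. They proved that it does not matter whether the negativity sits in the latent variables or in the response functions. They also showed that the quasi set is the whole non-signalling set for tree-structured correlation scenarios and for the triangle, and conjectured the analogous statement in general. Wherever this holds, the quasi set cannot tell quantum correlations from post-quantum ones.

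Their equivalence moves all the negativity from one layer of the network to the other. It leaves open what happens when only some nodes may be negative and the rest remain classical. This turns out to restore the distinctions.

Consider the Bell scenario, drawn as the path $X - A - B - Y$, where $X$ and $Y$ record the settings and each edge is a source. Our results give the following picture.

| Negativity allowed at | Correlations obtained |
|---|---|
| $A$ or $B$ | all non-signalling correlations |
| $X$ and $Y$ | all quantum correlations, but not all non-signalling ones |
| $X$ only | a dense set of non-signalling correlations, missing some quantum ones |
| no node | the classical correlations |

A negative response can undo noise, so the table also has a reading without quasiprobabilities. Every bipartite quantum correlation becomes local once both settings are recorded with enough noise. Noise on one setting does not always suffice. Some non-signalling boxes stay nonlocal under any noise on the two records short of total erasure.

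### 1.1 Contributions

Let $\mathcal W_T(\mathcal G)$ be the set of correlations obtained on a network $\mathcal G$ when only the parties in $T$ may respond with negative probabilities. We ask:

- When is $\mathcal W_T(\mathcal G)$ the whole non-signalling set?
- When does it contain all GPT correlations?
- When does it contain all quantum correlations?
- When is it dense in the non-signalling set?

Theorem 6 answers all four questions for every network with bipartite sources and every $T$. Negative sources reduce to negative parties (Proposition 2), and Theorem 3 describes the closure of $\mathcal W_T(\mathcal G)$ exactly. The two extreme cases connect to earlier work. For $T=\emptyset$ we recover Fritz's characterisation of star graphs [6]. When $T$ contains every party, we obtain the conjecture of [5] for all correlation scenarios.

To our knowledge the intermediate placements have not been classified before. The closest work is that of Onggadinata, Kurzyński and Kaszlikowski [7], who show that a negative bit held by one party upgrades local correlations to nonlocal ones in Bell scenarios. The placement of non-classical, rather than negative, sources is studied in [8, 9]. Our noisy settings differ from the measurement dependence of [10], since we require one classical model to explain the noisy statistics with fully independent sources. The positive quantum result for the Bell scenario strengthens the observation of Gisin, Méthot and Scarani [11] that two settings per party do not allow bipartite pseudo-telepathy.

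### 1.2 Paper Structure

Section 2 recalls the models that we compare. Section 3 introduces localised quasi sets and describes their closure. Section 4 states the classification and proves its central case, the 4-on-line scenario. Section 5 discusses limitations and open problems. The remaining proofs are in the appendices.

## 2 Networks and Their Graphical Models

A *network* is a correlation scenario [6] in which every latent variable has exactly two children. We identify it with a finite simple graph $\mathcal G=(V,E)$, whose vertices are the *parties* and whose edges are the *sources*. Party $v$ has a finite output set $\mathcal X_v$. We write $p_S$ for the marginal of $p$ on $S\subseteq V$, $\mathcal G[S]$ for the induced subgraph, and $[x]$ for the point mass at $x$.

The factorisation criterion reads

$$p(x_V)=\sum_{\lambda}\ \prod_{e\in E}\mu_e(\lambda_e)\prod_{v\in V} r_v\big(x_v\mid(\lambda_e)_{e\ni v}\big),\tag{1}$$

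where each $\lambda_e$ has a finite range and every factor is normalised. We use four standard models.

- $\mathcal C(\mathcal G)$, the classical set: all factors in (1) are nonnegative. Finite ranges lose no generality, and this set is closed [12].
- $\mathcal Q(\mathcal G)$, the quantum set: each source is a state on a tensor product of two separable Hilbert spaces, and each party performs a POVM.
- $\mathcal{GPT}(\mathcal G)$: sources and measurements come from some GPT in the sense of [2]. This allows Popescu–Rohrlich (PR) boxes [13].
- $\mathcal N(\mathcal G)$, the nested Markov or non-signalling set: $p_{S\cup S'}=p_S\otimes p_{S'}$ whenever $S$ and $S'$ are disjoint and no edge joins them [5].

Inclusions between models are meant for all finite output sets. Closures are taken with the output sets fixed.

We often use Fritz's device of *copied settings* [6]. A party $A$ receives a uniformly random setting from the source that it shares with a neighbour $X$. Then $X$ outputs the setting, and $A$ outputs the setting together with its measurement outcome.

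## 3 Localised Quasiprobability in Causality

**Definition 1 (The Localised Quasi Set).** For $\Sigma\subseteq V\cup E$, let $\mathcal W_\Sigma(\mathcal G)$ be the set of probability distributions of the form (1) in which the factors indexed by $\Sigma$ are real and all other factors are nonnegative.

Thus $\mathcal W_\emptyset=\mathcal C$, while $\mathcal W_V=\mathcal W_E$ is the quasi set of [5], which lies in $\mathcal N$. The proof of the equivalence theorem in [5] treats one source at a time, and part (a) below is its local form.

**Proposition 2.** *Let $T$ consist of the parties in $\Sigma$ and the endpoints of the sources in $\Sigma$.*

*(a) $\mathcal W_\Sigma(\mathcal G)=\mathcal W_T(\mathcal G)$.*

*(b) $p\in\mathcal W_T(\mathcal G)$ if and only if, for some $\eta>0$, $p$ becomes classical when each party in $T$ keeps its output with probability $\eta$ and otherwise outputs a uniformly random value.*

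The proof is in Appendix A. From now on all sources are classical. We call the parties in $T$ *signed* and those in $K=V\setminus T$ *unsigned*. Up to closure, the only obstruction to membership in $\mathcal W_T$ is the obvious one.

**Theorem 3 (Closure).** *For every network and every $T\subseteq V$,*

$$\overline{\mathcal W_T(\mathcal G)}=\{p\in\mathcal N(\mathcal G): p_K\in\mathcal C(\mathcal G[K])\}.$$

We prove this in Appendix B. Exact membership is more delicate, because unsigned parties must respect the zeros of $p$.

Fix a model for $p\in\mathcal W_T$ in which every source value has positive probability. Let $A,B\in K$ be neighbours, and let $\lambda$ be a value of their common source. Write $R_A(\lambda)$ for the set of outputs that $A$ can give on $\lambda$, for some values of its other sources, and define $R_B(\lambda)$ likewise.

**Lemma 4 (Rectangles).** *(a) $R_A(\lambda)\times R_B(\lambda)$ lies in the support of $p_{AB}$. In particular, if $f(A)=g(B)$ with certainty, then $f$ is constant on each $R_A(\lambda)$.*

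*(b) If $f$ is constant on each $R_A(\lambda)$, then $f(A)$ is a function of $\lambda$ and is independent of the joint output of $V\setminus\{A,B\}$.*

*Proof.* Summing out the other parties writes $p_{AB}$ as a mixture over $\lambda$ of product distributions with supports $R_A(\lambda)\times R_B(\lambda)$. This gives (a). For (b), only the responses of $A$ and $B$ depend on $\lambda$. ∎

## 4 Localised Quasiprobability and the Quantum Set

A *star* is a connected graph with a vertex, its *centre*, that lies on every edge. The other vertices are its *tips*. A single vertex is a star, and so is a single edge, with either end as centre.

**Definition 5.** Let a connected component of $\mathcal G[K]$ be a star. A tip is *exposed* if it has a neighbour in $T$. The component is

- a *sealed star* if, for some choice of centre, no tip is exposed;
- a *guarded star* if exactly one tip is exposed, and every neighbour of that tip in $T$ is also adjacent to the centre;
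- a *bypassed edge* if it is a single edge that is not the middle edge of an induced four-vertex path of $\mathcal G$.

**Theorem 6 (Classification).** *For every network $\mathcal G$ and every $T\subseteq V$:*

1. *$\mathcal W_T(\mathcal G)=\mathcal N(\mathcal G)$ if and only if every component of $\mathcal G[K]$ is a sealed star.*
2. *$\mathcal{GPT}(\mathcal G)\subseteq\mathcal W_T(\mathcal G)$ if and only if every component is a sealed star or a bypassed edge.*
3. *$\mathcal Q(\mathcal G)\subseteq\mathcal W_T(\mathcal G)$ if and only if every component is a sealed star, a guarded star or a single edge.*
4. *$\overline{\mathcal W_T(\mathcal G)}=\mathcal N(\mathcal G)$ if and only if every component is a star. Otherwise the closure even misses a quantum correlation.*

Sufficiency is proved in Appendix C and necessity in Appendix D. Taking $T=V$ in part 1, together with the reduction to bipartite sources in [5], shows that the quasi set equals $\mathcal N$ in every correlation scenario.

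**Corollary 6.1.** *Suppose $\mathcal G$ has minimum degree at least two and no cycle shorter than five. Then $\mathcal W_T$ contains $\mathcal N$, or equivalently $\mathcal{GPT}$, exactly when $T$ meets every edge. It contains $\mathcal Q$ exactly when $T$ meets every three-vertex path. It is dense in $\mathcal N$ exactly when $T$ meets every four-vertex path. On a ring of $n\ge5$ parties, the least numbers of signed parties are $\lceil n/2\rceil$, $\lceil n/3\rceil$ and $\lceil n/4\rceil$ respectively.*

*Proof.* Every tip is exposed, and every edge is the middle of an induced four-vertex path. So sealed stars are single vertices, guarded stars are single edges, and no edge is bypassed. ∎

In the triangle, one signed party reproduces every GPT correlation but not every distribution. Two signed parties, or a single signed source, reproduce every distribution. The triangle separates conditions 1 and 2, and the rings separate the others. Whenever condition 4 holds and condition 1 fails, $\mathcal W_T$ is not closed.

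### 4.1 The 4-on-line Scenario

Quantum theory enters the sufficiency proof through one fact about Kirkwood–Dirac quasiprobabilities [14]. It is a linear form of the argument in [11].

**Lemma 7.** *Let $M,N,N'$ be positive operators, and let $\langle\cdot\rangle$ denote expectation in a bipartite state. If $\langle M\otimes N\rangle=0$ or $\langle M\otimes N'\rangle=0$, then $\langle M\otimes NN'\rangle=0$.*

*Proof.* Purify the state to $\psi$. In the first case $(M\otimes N)\psi=0$, so $\langle M\otimes NN'\rangle=\langle (M\otimes N)\psi,(1\otimes N')\psi\rangle=0$. The second case follows by taking adjoints. ∎

Let $p$ be non-signalling on the path $X-A-B-Y$. Discard settings of probability zero, and put $P_{xy}(a,b)=p(ab|xy)$. Let $\Gamma$ be the support of $p_{AB}$. A *square* is a vector $([a]-[a'])\otimes([b]-[b'])$ with $\{a,a'\}\times\{b,b'\}\subseteq\Gamma$.

**Proposition 8.** *We have $p\in\mathcal W_{\{X,Y\}}$ if and only if every mixed difference*

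$$P_{xy}-P_{x'y}-P_{xy'}+P_{x'y'}\tag{2}$$

*is a linear combination of squares. Every quantum correlation satisfies this condition. The PR box with copied settings does not.*

*Proof.* *Necessity.* Conditioning on the middle source gives $P_{xy}=\sum_\lambda\mu(\lambda)\,u_{\lambda,x}\otimes v_{\lambda,y}$. Here $u_{\lambda,x}$ and $v_{\lambda,y}$ are real vectors of total sum one, supported on $R_A(\lambda)$ and $R_B(\lambda)$. By Lemma 4, each $(u_{\lambda,x}-u_{\lambda,x'})\otimes(v_{\lambda,y}-v_{\lambda,y'})$ is a combination of squares.

*Sufficiency.* Write $P_{xy}=p_{AB}+f_x+g_y+h_{xy}$, where $p_{AB}+f_x$ is the average of $P_{xy}$ over $y$, and $p_{AB}+g_y$ is its average over $x$. Let $X$ and $Y$ each keep their output with probability $\eta$ and otherwise resample it from its marginal. This changes $P_{xy}$ to

$$p_{AB}+\eta f_x+\eta g_y+\eta^2h_{xy}.$$

By no-signalling, $f_x$ sums to zero over $a$. It is therefore a sum of terms $u(x)([a]-[a'])\otimes[b]$ supported on $\Gamma$, and similarly for $g_y$. The vector $h_{xy}$ is an average of mixed differences, so it is a sum of terms $u(x)v(y)z$ with $z$ a square.

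Up to scale, each term is produced by a local strategy on top of a setting-independent distribution on $\Gamma$. For the first kind, $B$ outputs $b$ while $A$ chooses between $a$ and $a'$ with a coin of bias proportional to $u(x)$. For a square, both parties toss such coins and multiply the results by a shared fair sign. For small $\eta$ we run these strategies with small probabilities. What is left of $p_{AB}$ is nonnegative and setting-independent, and is supplied by the middle source. The noisy distribution is thus classical, and $X$ and $Y$ recover $p$ by applying the inverse of the noise.

*Quantum correlations.* These have the form $P_{xy}(a,b)=\langle M_x^a\otimes N_y^b\rangle$ [6, Theorem 2.4]. Set

$$k_{bb'}(a)=\operatorname{Re}\big\langle (M_x^a-M_{x'}^a)\otimes N_y^bN_{y'}^{b'}\big\rangle .$$

Since both of $B$'s POVMs sum to the identity, (2) equals $\sum_{b,b'}k_{bb'}\otimes([b]-[b'])$. Each $k_{bb'}$ sums to zero over $a$. By Lemma 7, it vanishes unless both $(a,b)$ and $(a,b')$ lie in $\Gamma$. Hence (2) is a combination of squares.

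*The PR box.* The outputs of $A$ and $B$ include the settings. A square involving both settings on both sides would be a deterministic strategy that always wins the CHSH game, so there is none. The linear functional $(-1)^{x+y}$ of the reported settings therefore vanishes on every square. On $P_{00}-P_{10}-P_{01}+P_{11}$ it equals $4$. ∎

## 5 Conclusions and discussion

We have determined where negativity must be placed in a network with bipartite sources, and found that quantum, GPT and non-signalling correlations make different demands. Restricting its location turns the quasi set into an outer bound on the quantum set that can exclude GPT correlations. By Theorem 3 these exclusions are exact and do not survive taking closures, so they are structural statements and not noise-robust witnesses. It would be interesting to know how quickly the required negativity diverges near an excluded correlation.

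The classification does not cover multipartite sources or edges between observed nodes, and new behaviour appears there. Take the tripartite GHZ game [15] with copied settings. The rectangles of Lemma 4 become boxes, and no box contains both settings of all three parties. The argument used for the PR box then shows that negativity in the three settings cannot explain this quantum correlation. The quantum part of Proposition 8 is thus special to two parties. We leave the classification for general Bayesian networks open.

## A Proof of Proposition 2

(a) Any real response $r$ is an affine mixture of deterministic responses $f$, with weights $\prod_\lambda r(f(\lambda)\mid\lambda)$. If the party is an endpoint of a source in $\Sigma$, that source can carry the label $f$. This gives $\mathcal W_T\subseteq\mathcal W_\Sigma$.

Conversely, let $\mu$ be a signed source and let $s_\omega$ be independent fair signs, one for each of its values. Then

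$$\sum_\omega\mu(\omega)[\omega]\otimes[\omega]=\mathbb E\Big[\Big(\mu+\sum_\omega s_\omega\mu(\omega)([\omega]-\mu)\Big)\otimes\Big(\mu+\sum_\omega s_\omega([\omega]-\mu)\Big)\Big].$$

Both factors have total sum one. So the source may distribute the signs instead, with each endpoint absorbing one factor into its response.

(b) The noise turns $r_v$ into $\eta r_v+(1-\eta)/|\mathcal X_v|$, which is nonnegative for small $\eta$. The same formula with $1/\eta$ in place of $\eta$ undoes it. ∎

## B Proof of Theorem 3

### B.1 Cumulants and Random Signs

Fix $p\in\mathcal N(\mathcal G)$ and a partition of $V$ into *blocks*. For a block $C$, write $\mathbb R^{\mathcal X_C}=\mathbb Rp_C\oplus Z_C$, where $Z_C$ consists of the vectors of total sum zero. Make this a commutative algebra with unit $p_C$ and $Z_CZ_C=0$.

The tensor product over all blocks makes $\mathbb R^{\mathcal X_V}$ a commutative algebra. We identify a tensor on some of the blocks with its extension by units. Tensors on disjoint sets of blocks then multiply by the tensor product. The algebra is the direct sum of the spaces $Z_S=\bigotimes_{C\in S}Z_C$ over sets $S$ of blocks. A tensor of total sum one equals $1$ plus a nilpotent element, so its logarithm is a finite series.

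A *link* is an edge joining two different blocks. A *cluster* is a nonempty set $F$ of links that is connected when each block is contracted to a point. Let $S(F)$ be the set of blocks that $F$ meets. An *$F$-product* is a tensor $z=\bigotimes_{C\in S(F)}z_C$ with $z_C\in Z_C$.

The first lemma is a cumulant form of the connected-set parametrisation of [16].

**Lemma 9.** *The $Z_S$-component of $\log p$ vanishes unless $S=S(F)$ for some cluster $F$.*

*Proof.* Marginalising onto the blocks of $S$ is an algebra homomorphism that fixes $Z_S$, so the component can be read from $\log p_S$. If $S$ has at most one block, then $p_S=1$. If $S$ splits into nonempty parts $S_1,S_2$ with no link between them, then $\log p_S=\log p_{S_1}+\log p_{S_2}$, which has no $Z_S$-component. ∎

The second lemma uses perturbations that cancel unless a whole connected set takes part. A first-order version of this idea appears in [17].

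**Lemma 10.** *Let $z_i=\bigotimes_C z_{i,C}$ be finitely many $F_i$-products. Take independent fair signs $s_{i,e}$ for $e\in F_i$. Let $\chi_{i,C}$ be the product of the $s_{i,e}$ over the links $e\in F_i$ that meet $C$, and put $\zeta_C=\sum_{i:\,C\in S(F_i)}\chi_{i,C}z_{i,C}$. Then*

$$\mathbb E\prod_C(1+\zeta_C)=\exp\sum_i z_i .$$

*Proof.* Since $Z_CZ_C=0$, we have $1+\zeta_C=\prod_i(1+\chi_{i,C}z_{i,C})$. The expectation therefore factorises over $i$. Expand $\prod_{C\in S(F_i)}(1+\chi_{i,C}z_{i,C})$ over subsets of $S(F_i)$. A nonempty proper subset contains exactly one end of some link of $F_i$, so its term has mean zero. What remains is $1+z_i=\exp z_i$. ∎

### B.2 The Closure

Summing out $T$ in (1) leaves a classical model on $\mathcal G[K]$. Since $\mathcal N$ and $\mathcal C$ are closed, this proves one inclusion.

For the other, let $p\in\mathcal N$ with $p_K$ classical. Apply an arbitrarily small amount of uniform noise to each party in $K$. The result is still in $\mathcal N$, so we may assume that $p_K$ has a classical model whose responses $r_v$ are strictly positive. Put $r_v=p_v$ for $v\in T$, and take single parties as blocks.

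By Lemma 9, $\log p-\log p_K$ is a sum of $F_i$-products in which every $F_i$ meets $T$. Rescale each product so that its factors on $K$ are as small as we like, compensating at a signed party. Let source $e$ also carry the signs $s_{i,e}$, and let each party respond with

$$r_v+\zeta_v=r_v(1+\zeta_v).$$

These responses are normalised, and those on $K$ are positive. By Lemma 10 they produce $p_K\exp(\log p-\log p_K)=p$. ∎

## C Proof of Sufficiency in Theorem 6

Part 4 follows from Theorem 3. Indeed, the components of $\mathcal G[K]$ are independent, and so are the tips of each star. Each tip can therefore read its output from its source, while the centre samples from its conditional distribution.

For parts 1–3, take as blocks the components of $\mathcal G[K]$ and the single parties of $T$. Every link then has a signed endpoint. Each unsigned block $C$ is a star with centre $A$ and at most one exposed tip $B$. For a sealed star we choose the centre so that no tip is exposed. The unexposed tips are leaves of $\mathcal G$, and we write $y$ for their joint output.

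The output of $C$ is thus $(a,b,y)$, where $b$ or $y$ may be trivial. We discard values of $y$ of probability zero. Let $\Gamma$ be the support of $p_C$, and recall that the tips are independent.

A *slice* of a tensor along $C$ is the vector obtained by fixing all outputs outside $C$. If the slices along each block lie in a given subspace, then the tensor lies in the tensor product of those subspaces.

### C.1 Moves

We define three kinds of vector. In each case, all triples that appear must lie in $\Gamma$.

- An *$\{A\}$-move* is $([a]-[a'])\otimes[b]\otimes[y]$.
- A *$\{B\}$-move* is $\sum_y p(y)\,[a(y)]\otimes([b]-[b'])\otimes[y]$, for some function $a(\cdot)$.
- An *$\{A,B\}$-move*, defined only when $C$ is a single edge, is a square.

Let $\mathcal M(J)$ be the span of the $J$-moves. Then $\mathcal M(\{A\})$ is the space of vectors supported on $\Gamma$ that sum to zero over $a$. When $C$ is the single edge $AB$, the same description holds for $\mathcal M(\{B\})$ with $b$ in place of $a$.

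**Lemma 11.** *Let $p\in\mathcal N$, and suppose $\log p$ is a sum of $F_i$-products $z_i$. Suppose that for each unsigned block $C\in S(F_i)$, the factor $z_{i,C}$ is a $J$-move, where $J$ is the set of vertices of $C$ met by $F_i$. Then $p\in\mathcal W_T$.*

*Proof.* Let the links carry the signs of Lemma 10, and fix an unsigned block $C$. Each $v\in J$ knows the product $s_v$ of the signs $s_{i,e}$ on its own links, and $\chi_{i,C}=\prod_{v\in J}s_v$. The leaves always read their outputs from their sources, so $A$ knows $y$. We associate a classical strategy with each move.

- For an $\{A\}$-move, $B$ outputs $b$. When the leaves give $y$, the centre chooses $a$ or $a'$ according to $s_A$. When they give some other $y'$, it outputs a fixed $a''$ with $(a'',b,y')\in\Gamma$. Such an $a''$ exists because $p(b,y')=p(b)p(y')>0$.
- For a $\{B\}$-move, $A$ outputs $a(y)$, and $B$ chooses $b$ or $b'$ according to $s_B$.
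- For a square, $A$ and $B$ share a further fair sign $s$, and choose their outputs according to $ss_A$ and $ss_B$.

Given the link signs, each strategy produces $w_i+c_i\chi_{i,C}z_{i,C}$ for some $c_i>0$. Here $w_i$ is a distribution on $\Gamma$, independent of the signs, with $w_i(b,y)=w_i(b)p(y)$.

Let the source $AB$ select strategy $i$ with probability $\varepsilon/c_i$. If there is no $B$, then $A$ makes the selection alone. For small $\varepsilon$, the remainder $p_C-\varepsilon\sum_iw_i/c_i$ is nonnegative, and its $(b,y)$-marginal is a function of $b$ times $p(y)$. It is realised by sending $b$ along the source and letting $A$ sample $a$ given $(b,y)$. In total the block produces $p_C+\varepsilon\sum_i\chi_{i,C}z_{i,C}$.

Every $F_i$ meets a signed party, which can absorb the powers of $1/\varepsilon$ needed to leave $z_i$ unchanged. With this rescaling, let each signed party $t$ respond with $p_t+\zeta_t$. Given the signs, the blocks are independent and block $C$ produces $1+\zeta_C$. Lemma 10 gives $p$. ∎

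### C.2 Non-Signalling Correlations

Suppose all unsigned blocks are sealed, and let $p\in\mathcal N$. The tips of $C$ are independent of everything outside $C$. Each slice of $p$ along $C$ is therefore supported on $\Gamma$ and has $y$-marginal proportional to $p(y)$. So it lies in the subalgebra $\mathbb Rp_C\oplus\mathcal M(\{A\})$.

It follows that $\log p$ lies in the tensor product of these subalgebras and the full algebras of the signed parties. All links meet unsigned blocks at their centres, so Lemmas 9 and 11 prove part 1.

### C.3 GPT Correlations

We use a cluster expansion. Let $p$ be realised in a GPT. To *cut* a link is to replace its source by two independent copies, each serving one endpoint and discarding its other system. For a set $F$ of links, let $p^F$ be the distribution obtained by cutting all links outside $F$, and set

$$m_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}p^{F'}.$$

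In the framework of [2], summing over a party's output amounts to discarding its systems. After doing so, it does not matter whether that party's links were cut. This has two consequences.

1. Summing $m_F$ over the output of any endpoint of a link in $F$ gives zero.
2. Every $p^F$ has marginal $p_C$ on each block $C$. Hence the slices of $m_F$ along $C$ are supported on $\Gamma$.

Probabilities multiply over disconnected circuits, so $m_F$ is the product of the $m_{F_j}$ over the connected pieces $F_j$ of $F$. For a cluster $F$, property 1 gives $m_F\in Z_{S(F)}$. Clusters that share a block therefore multiply to zero. Möbius inversion now yields

$$p=\sum_Fm_F=\prod_{F\text{ cluster}}(1+m_F),\qquad \log p=\sum_{F\text{ cluster}}m_F .$$

Fix a cluster $F$ and an unsigned block $C\in S(F)$. Let $J_0$ be the set of vertices of $C$ met by $F$, and let $U\subseteq T$ be the set of parties that $F$ joins to $C$. Call $J\subseteq C$ *available* if some cluster has exactly $C$ and the members of $U$ as its blocks, and meets $C$ exactly in $J$. The set $J_0$ is always available.

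We may replace the links of $F$ at $C$ by such a cluster, and we may do so at all unsigned blocks simultaneously. The result is again a cluster on $S(F)$. By Lemma 11, it therefore suffices to prove:

$(\ast)$ *Every slice of $m_F$ along $C$ lies in the sum of the spaces $\mathcal M(J)$ over available $J$.*

If $J_0=\{A\}$, or if $C$ is a single edge and $|J_0|=1$, then properties 1 and 2 put the slices in $\mathcal M(J_0)$. This covers sealed stars.

Now let $C$ be a bypassed edge with $J_0=\{A,B\}$. The slices lie in both $\mathcal M(\{A\})$ and $\mathcal M(\{B\})$. If all of $U$ is adjacent to $B$, then $\{B\}$ is available. Otherwise some $X\in U$ is adjacent to $A$ but not to $B$. Any $Y\in U$ that is not adjacent to $A$ must then be adjacent to $X$, or $X-A-B-Y$ would be an induced path. So $\{A\}$ is available. This proves part 2.

### C.4 Quantum Correlations

We use the same expansion. In a guarded star all of $U$ is adjacent to $A$, so $\{A\}$ is available, and $(\ast)$ holds whenever $A\in J_0$. Two cases remain: a single edge with $J_0=\{A,B\}$, and a guarded star with $J_0=\{B\}$.

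Restrict every system to the support of its reduced state. Let $\rho_A$ and $\rho_B$ be the states of the link systems held by $A$ and $B$. These states are faithful. Feeding arbitrary states $\sigma,\tau$ in their place gives the distribution

$$P_{\sigma\tau}(a,b,y)=p(y)\,\langle M^a_{\sigma,y}\otimes N^b_\tau\rangle$$

for suitable POVMs, where the expectation is in the state of the source $AB$. We have $P_{\rho_A\rho_B}=p_C$, so faithfulness implies that every $P_{\sigma\tau}$ is supported on $\Gamma$.

A slice of $m_F$ is obtained by feeding in a self-adjoint trace-class operator $\Theta$, namely the alternating sum of the unnormalised states that the other blocks steer. As in property 1, the partial trace of $\Theta$ over the link systems of any member of $J_0$ vanishes.

*Single edge.* Here $\Theta$ is fixed by $(\mathrm{id}-\rho_A\mathrm{Tr})\otimes(\mathrm{id}-\rho_B\mathrm{Tr})$. Approximating $\Theta$ in trace norm by real combinations of product states puts it in the closed span of the operators $(\sigma-\rho_A)\otimes(\tau-\rho_B)$. The slice is then a combination of mixed differences of the $P_{\sigma\tau}$. By the quantum computation in Proposition 8, it lies in $\mathcal M(\{A,B\})$.

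*Guarded star.* All links at $A$ are cut, so $\Theta$ is a multiple of $\rho_A\otimes(\tau-\tau')$ for some states $\tau,\tau'$. For $z=P_{\rho_A\tau}-P_{\rho_A\tau'}$ we have

$$\sum_a z(a,\cdot,y)=p(y)\sum_{b,b'}\operatorname{Re}\langle1\otimes N_\tau^bN_{\tau'}^{b'}\rangle\,([b]-[b']).$$

Suppose the coefficient of $(b,b')$ is nonzero. Then for every $y$, some $a(y)$ has $\langle M^{a(y)}_{\rho_A,y}\otimes N_\tau^bN_{\tau'}^{b'}\rangle\ne0$. By Lemma 7, both $(a(y),b,y)$ and $(a(y),b',y)$ lie in $\Gamma$. We can thus subtract $\{B\}$-moves from $z$ until it sums to zero over $a$. So $z\in\mathcal M(\{B\})+\mathcal M(\{A\})$, and part 3 follows. ∎

## D Proof of Necessity in Theorem 6

In each example, parties that are not mentioned give constant outputs. Summing out parties from a model leaves a model on the induced subgraph, with no new signed parties. We may therefore work inside induced subgraphs.

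### D.1 Components That Are Not Stars

Such a component contains a path $X-A-B-Y$, or a triangle, in which case we take $X=Y$. Following [6], let $A$ and $B$ violate the CHSH inequality with quantum systems, using settings copied from $X$ and $Y$.

In a classical model of $p_K$, Lemma 4 makes the settings functions of the sources $XA$ and $BY$. They are then independent of the source $AB$, and conditioning on that source gives a local model for the CHSH statistics. This is impossible, so $p\notin\overline{\mathcal W_T}$ by Theorem 3. This proves part 4, and we may now assume that all components are stars.

### D.2 Non-Signalling and GPT Correlations

A star that is not sealed contains an edge $AB$ such that $A$ has a neighbour $X\neq B$ and $B$ has a neighbour $Y\ne A$. There are three cases.

- If $A$ and $B$ have a common neighbour, let all three output the same fair bit.
- If they have none and $X$ is adjacent to $Y$, let $X$ and $Y$ output independent fair bits, and put $A=B=X\oplus Y$.
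- Otherwise the path $X-A-B-Y$ is induced, and we use the PR box with copied settings.

The first two distributions lie in $\mathcal N$ and contradict Lemma 4. The third is excluded by Proposition 8. This proves part 1.

For part 2, the third example deals with a single edge that is not bypassed. It remains to treat a star with centre $A$, a tip $B$ with a neighbour $X\in T$, and a second tip $Y$. Let $B$ and $A$ share a PR box, with settings $x$ and $y$ copied from $X$ and $Y$.

By Lemma 4, $y$ is a function of the source $AY$. So for each value $\lambda$ of the source $AB$, the set $R_A(\lambda)$ contains both values of $y$. No deterministic strategy always wins the CHSH game, so $x$ must be constant on $R_B(\lambda)$. Lemma 4 then makes $x$ independent of the output of $X$, a contradiction.

For part 3, we must treat stars with at least two tips that are neither sealed nor guarded. Such a star has either two exposed tips, or one exposed tip with a signed neighbour not adjacent to the centre.

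### D.3 Two Exposed Tips

Let the tips $B_1,B_2$ have signed neighbours $X_1,X_2$, possibly equal. Let $\mathcal P$ be the set of the four pairs consisting of one $\sigma_z$ eigenstate and one $\sigma_x$ eigenstate. For every $(c_1,c_2)\in\mathcal P^2$ there is a two-qubit measurement $M(c_1,c_2)$, each of whose outcomes is impossible on one of the four states $\psi_1\otimes\psi_2$ with $\psi_j\in c_j$. This is the measurement of Pusey, Barrett and Rudolph [18] for the pair $\{|0\rangle,|+\rangle\}$, conjugated by Pauli operators.

The centre $A$ shares with each $B_j$ the state $(|00\rangle+|11\rangle)/\sqrt2$ and a uniformly random key $k_j$. Here $k_1\in\{1,\dots,13\}$, and $k_2$ is a function from $\{1,\dots,13\}$ to $\mathcal P^2$. Party $B_j$ measures $\sigma_z$ or $\sigma_x$ according to a setting $x_j\in\{0,1\}$ copied from $X_j$, and also outputs $k_j$. The centre performs $M(k_2(k_1))$ and outputs the result with both keys.

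Suppose this correlation lies in $\mathcal W_T$. By Lemma 4, $k_j$ is a function of the value $\lambda_j$ of the source $AB_j$. Fix a key value $k$. The function $x_j\cdot\mathbf 1\{k_j=k\}$ of the output of $B_j$ is correlated with $X_j$, so it is not constant on every $R_{B_j}(\lambda_j)$. Hence there is a value $\lambda_j(k)$ with key $k$ for which $R_{B_j}(\lambda_j(k))$ contains both states of some pair $c_j(k)\in\mathcal P$.

Among the thirteen values of $k_1$, four have the same pair $c_1(k_1)=c$. Choose a function $k_2$ that maps these four values onto $\{c\}\times\mathcal P$. One of them then satisfies $k_2(k_1)=(c_1(k_1),c_2(k_2))$.

Given $\lambda_1(k_1)$ and $\lambda_2(k_2)$, the unsigned parties $B_1,A,B_2$ are independent. Some outcome of $M(c_1(k_1),c_2(k_2))$ therefore occurs with all four product states, a contradiction.

### D.4 One Exposed Tip

Here we have an induced path $X-B-A-Y$ in which only $X$ is signed. The example uses the hexagon of orthogonal vectors in Clifton's argument [19]:

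$$\alpha_0=(1,1,0),\quad\beta_0=(1,-1,0),\quad\alpha_1=(1,0,1),\quad\beta_1=(1,0,-1),\quad\nu_\pm=(1,\pm1,\pm1).$$

For $j=0,1$, these satisfy $\nu_-\perp\alpha_j\perp\beta_j\perp\nu_+$ and $\alpha_j+\beta_j=\nu_++\nu_-$. Put

$$H=\begin{pmatrix}2&1&0\\1&2&0\\0&0&2\end{pmatrix},\qquad \Pi_v=\frac{vv^T}{v^THv}.$$

Then $\alpha_j^TH\beta_j=0$, while $\alpha_0^TH\alpha_0=6$ and $\alpha_1^TH\alpha_1=4$.

**The correlation.** Consider two lists of positive operators on $\mathbb C^2\otimes\mathbb C^3$.

- For $x=0$ and $j=0,1$, the outcomes $L_j=\{\alpha_j,\beta_j,r_j\}$ have the operators $|j\rangle\langle j|$ tensored with $\Pi_{\alpha_j}$, $\Pi_{\beta_j}$ and $H^{-1}-\Pi_{\alpha_j}-\Pi_{\beta_j}$.
- For $x=1$, the outcomes $L_\pm=\{\nu_\pm,r_\pm\}$ have the operators $|\pm\rangle\langle\pm|$ tensored with $\Pi_{\nu_\pm}$ and $H^{-1}-\Pi_{\nu_\pm}$.

Both lists sum to $1\otimes H^{-1}$, whose trace we call $t$. After division by $t$, they are two ensembles for the same state. By [20], $B$ can steer $A$ to either one, according to a setting $x$ copied from $X$.

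Party $A$ copies its setting $y$ from $Y$. Put $e_\pm=|\pm\rangle\otimes H\nu_\pm$ and $f_j=(e_++(-1)^je_-)/\sqrt2$, and fix a small $\varepsilon>0$. The measurements of $A$ are as follows.

- Setting 1 has outcomes $\pm$, with effects $|\pm\rangle\langle\pm|\otimes1$.
- Setting 2 has outcomes $\pm,f_0,f_1$, with effects $|\pm\rangle\langle\pm|\otimes1-\varepsilon e_\pm e_\pm^T$ and $\varepsilon f_jf_j^T$.
- For each pair of steered states with orthogonal supports, a further setting distinguishes them perfectly.

In settings 1 and 2, the outcome $\pm$ never occurs with $L_\mp$. The component of $f_j$ along $|j\rangle$ is $\tfrac12H(\alpha_j+\beta_j)$, and its components along $|\pm\rangle$ are proportional to $H\nu_\pm$. So $f_j$ never occurs with $r_j$, $r_+$ or $r_-$.

**The contradiction.** Suppose the correlation lies in $\mathcal W_{\{X\}}$. Conditioning on the value $\lambda$ of the source $AB$ gives

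$$p(ab|0y)-p(ab|1y)=\sum_\lambda\mu(\lambda)\,d_\lambda(b)\,p_\lambda(a|y).\tag{3}$$

Here $p_\lambda(\cdot|y)$ is a probability distribution, and $d_\lambda$ has total sum zero and is supported on $R=R_B(\lambda)$. By Lemma 4, if $p_\lambda(a|y)>0$, then $a$ occurs with every element of $R$. In particular, the further settings ensure that $R$ contains no two orthogonal states.

Write $d_\lambda(L)$ for the sum of $d_\lambda$ over $L$. For $j=0,1$, let $\phi_j(\lambda)=d_\lambda(L_j)$ if $R$ meets $L_+$, and let $\phi_j(\lambda)=0$ otherwise. We need three facts.

1. We always have $\phi_0+\phi_1=-d_\lambda(L_+)$, because $R$ cannot meet both $L_+$ and $L_-$.
2. If $R$ misses $L_-$, then $\phi_0=d_\lambda(L_0)$. Indeed, if $R$ also misses $L_+$, then it lies within $L_0$ or within $L_1$, and both sides vanish.
3. If $R$ misses $r_j,r_+,r_-$, then $\phi_j=d_\lambda(\alpha_j)$. If $\alpha_j\in R$, orthogonality forces $R\subseteq\{\alpha_j,\nu_+\}$, and the claim is immediate. If $\alpha_j\notin R$, then $R$ cannot contain both $\beta_j$ and $\nu_+$, so both sides vanish.

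Consequently, whenever $p_\lambda(a|y)>0$ for $y\in\{1,2\}$,

$$\phi_0(\lambda)=\begin{cases}d_\lambda(L_0)&a=+,\\ 0&a=-,\\ d_\lambda(\alpha_0)&a=f_0,\\ -d_\lambda(\nu_+)-d_\lambda(\alpha_1)&a=f_1.\end{cases}$$

By (3), the number $t\sum_\lambda\mu(\lambda)\phi_0(\lambda)$ can now be computed from the observed statistics of either setting. Setting 1 gives $\tfrac12\operatorname{Tr}H^{-1}$. Setting 2 gives

$$\Big(\tfrac12\operatorname{Tr}H^{-1}-\tfrac\varepsilon2\,\nu_+^TH\nu_+\Big)+\tfrac\varepsilon4\,\alpha_0^TH\alpha_0+\Big(\tfrac\varepsilon2\,\nu_+^TH\nu_+-\tfrac\varepsilon4\,\alpha_1^TH\alpha_1\Big)=\tfrac12\operatorname{Tr}H^{-1}+\tfrac\varepsilon2 .$$

The two values differ, so no such model exists. This completes the proof of Theorem 6. ∎
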